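\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Exponential Stability Criteria of Panteley--Lor\'ia Type:\\
Tightness Is Decidable, Admissibility Is \(\Pi^1_1\)-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lyapunov-type criterion for exponential stability imposes a structural condition on the comparison functions \(\alpha_1\le\alpha_2\) that bound a Lyapunov function. Following Guo, Tie, and Quan, call it \emph{admissible} if the condition makes exponential decay pass from the Lyapunov function to the state, and \emph{tight} if the condition is necessary for this. We ask whether these properties can be decided from the text of the criterion. We consider criteria of Panteley--Lor\'ia type on \(\mathcal K_\infty\) pairs in continuous time: finite lists of inequalities, with adjustable constants, between compositions of scalings and blocks \(\alpha_j^{-1}(c\,\alpha_i(\cdot))\). With one block per inequality, admissibility is decidable, and every satisfiable choice of constants in an admissible criterion either yields the Panteley--Lor\'ia inequalities by chaining or forces Hahn's power bounds. With any number of blocks, tightness is decidable. Admissibility is \(\Pi^1_1\)-complete, already for tight criteria with two parameters and at most 24 blocks per inequality, and it remains \(\Pi^1_1\)-hard for comparison functions smooth on \((0,\infty)\). Hence no sound effective proof system certifies all criteria of this type that are both admissible and tight.
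\end{abstract}

\noindent\textbf{Key words.} comparison functions, exponential stability, Lyapunov methods, stability criteria, undecidability

\noindent\textbf{MSC codes.} 93D23, 93D30, 03D35, 06F15, 37E05

\section{Introduction}

A Lyapunov proof of exponential stability has two steps. One first establishes
\[
\alpha_1(\norm{x})\le V(x)\le\alpha_2(\norm{x}),\qquad V(x(t))\le e^{-\beta t}V(x_0),
\]
and then invokes a condition on the pair \((\alpha_1,\alpha_2)\) to obtain
\[
\norm{x(t)}\le C\rho^t\norm{x_0}.
\]
Guo, Tie, and Quan \cite{gtq} call the second step \emph{migration} and treat the criterion that licenses it as a mathematical object. A criterion is \emph{admissible} if its condition is sufficient for migration; we call it \emph{tight} if the condition is necessary. Once a criterion is an object, it can be the input of an algorithm. We study the resulting question: given a proposed criterion, can one decide whether it is admissible, and whether it is tight?

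The classical condition is Hahn's \cite{hahn}, which asks for two power bounds of the same order. Panteley and Lor\'ia \cite{pl} ask for constants \(c_1,c_2>0\) and \(c_3\in(0,1)\) such that
\begin{equation}\label{eq:pl}
\alpha_1^{-1}(\alpha_2(r))\le c_1r,\qquad \alpha_1^{-1}(c_2\alpha_2(r))\le c_3r,\qquad r\ge0.
\end{equation}
It is shown in \cite{gtq} that \eqref{eq:pl} is both admissible and tight on \(\mathcal K_\infty\) pairs in continuous time. We consider every criterion that can be written with the ingredients of \eqref{eq:pl}, namely scalings and blocks \(\alpha_j^{-1}(c\,\alpha_i(\cdot))\). Blocks may be composed, as happens when a Lyapunov estimate is restarted after a jump of the state. The number of blocks in an inequality is its \emph{depth}.

In control theory, the closest precedent is due to Ahmadi, Jungers, Parrilo, and Roozbehani \cite{ajpr,japr}. They proved that it is PSPACE-complete to recognize which sets of Lyapunov inequalities, in a natural class for switched linear systems, are valid stability criteria. Results such as \cite{gao,sll} concern the complexity of stability for an individual system. The verification discussed in \cite[Section~5.2]{gtq} concerns an individual pair.

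In algebra, the closest precedents concern groups of increasing bijections under the pointwise order. Whether an inequality between compositions of unknown bijections always holds is decidable, even with maxima and minima allowed \cite{hm}. Whether it follows from finitely many others is undecidable \cite{gg}, but the valid implications are recursively enumerable, by Holland's embedding theorem \cite{holland}. Arithmetic can be interpreted in such groups if negation and nested quantifiers are allowed \cite{gghj}. A criterion has much less at its disposal: two unknown functions, scalings, and a conjunction of inequalities without maxima or minima. We show that the admissible criteria nevertheless form a \(\Pi^1_1\)-complete set, which lies outside the entire arithmetical hierarchy.

The key observation is an asymmetry between the two ways in which a criterion can fail. To refute tightness one needs a pair that \emph{violates} the inequalities. A violation involves finitely many function values, and different violations can be placed on disjoint ranges of \(r\). To refute admissibility one needs a pair that \emph{satisfies} the inequalities for all \(r\). This can force the pair to record a tiling of the plane in which a prescribed tile recurs infinitely often.

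We obtain three results for \(\mathcal K_\infty\) pairs in continuous time. (i) At depth one we classify the admissible criteria. The mechanisms of Hahn and of Panteley and Lor\'ia are the only two, and admissibility is decidable (Theorem~\ref{thm:one}). (ii) At every depth, tightness is decidable (Theorem~\ref{thm:tight}). (iii) Admissibility is \(\Pi^1_1\)-complete, already for tight criteria of depth at most 24 with two parameters (Theorem~\ref{thm:main}). The hardness persists for pairs smooth on \((0,\infty)\), in discrete time, and when the stability constants must be determined by the parameters (Corollary~\ref{cor:variants}).

Section~\ref{sec:form} defines the criteria. Sections~\ref{sec:one}, \ref{sec:tight}, and \ref{sec:adm} prove the three results in turn, and Section~\ref{sec:concl} lists what remains open.

\paragraph{Notation}
The class \(\mathcal K_\infty\) consists of the increasing homeomorphisms of \([0,\infty)\). We write \(\mathcal H\) for the group of increasing homeomorphisms of \(\R\), ordered pointwise. Products in \(\mathcal H\) are compositions, \([u,v]=uvu^{-1}v^{-1}\), and \(T_a(s)=s+a\). The logarithmic comparison functions are \(\chi_i(s)=\ln\alpha_i(e^s)\).

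\section{Criteria of Panteley--Lor\'ia type: formulation}\label{sec:form}

\subsection{Migration}

Throughout, a \emph{pair} consists of functions \(\alpha_1\le\alpha_2\) in \(\mathcal K_\infty\), or equivalently of functions \(\chi_1\le\chi_2\) in \(\mathcal H\).

\begin{definition}[Migration]\label{def:mig}
A pair \emph{migrates} if for every \(\beta>0\) there are \(C\ge1\) and \(\rho\in(0,1)\) such that
\[
\alpha_1^{-1}\bigl(e^{-\beta t}\alpha_2(r)\bigr)\le C\rho^tr,\qquad r,t\ge0.
\]
\end{definition}

This is the continuous-time conclusion of \cite{gtq}, specialized to \(\mathcal K_\infty\). In discrete time, \(t\) runs over the positive integers only. The next lemma is a form of the characterization in \cite[Section~4]{gtq}; we include the proof to fix the constants.

\begin{lemma}[Normal form]\label{lem:K}
A pair migrates if and only if there is \(K\ge1\) such that
\begin{equation}\label{eq:K}
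\chi_2(s)\le\chi_1(s+K),\qquad \chi_1(s+1)\le\chi_1(s)+K,\qquad s\in\R.
\end{equation}
In that case \(\chi_2-\chi_1\le K(K+1)\), and one may take \(C=e^{K+1}\), \(\rho=e^{-\beta/K}\). The second inequality of \eqref{eq:K}, for some \(K\), is also necessary in discrete time.
\end{lemma}

\begin{proof}
For \(\beta=1\), migration reads \(\chi_2(s)-t\le\chi_1(s+\ln C+t\ln\rho)\). Taking \(t=0\) gives the first inequality. Taking an integer \(t\) with \(\ln C+t\ln\rho\le-1\) gives the second. Conversely, \eqref{eq:K} gives, with \(n=\lfloor\beta t/K\rfloor\),
\[
\chi_2(s)-\beta t\le\chi_1(s+K)-nK\le\chi_1(s+K-n),
\]
which is migration with the stated constants. It also gives \(\chi_2(s)\le\chi_1(s)+K\lceil K\rceil\).
\end{proof}

\subsection{Criteria and decision problems}

In logarithmic coordinates a scaling becomes a translation and a block becomes \(\chi_j^{-1}T_c\chi_i\). A \emph{word of depth} \(d\ge1\) is an expression
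\begin{equation}\label{eq:word}
w=T_{a_d}\bigl(\chi_{j_d}^{-1}T_{c_d}\chi_{i_d}\bigr)\cdots T_{a_1}\bigl(\chi_{j_1}^{-1}T_{c_1}\chi_{i_1}\bigr)T_{a_0},
\qquad i_k,j_k\in\{1,2\}.
\end{equation}

\begin{definition}[Criterion of Panteley--Lor\'ia type]\label{def:crit}
A \emph{criterion} consists of a parameter set \(\Theta\), cut out of a Euclidean space by finitely many strict or weak affine inequalities with rational coefficients, and a finite list of words whose constants \(a_k,c_k\) are affine functions of \(\theta\in\Theta\) with rational coefficients. A pair \emph{satisfies} the criterion if there is \(\theta\in\Theta\) at which \(w\le\id\) for every listed word. The criterion is \emph{admissible} if every pair satisfying it migrates, and \emph{tight} if every migrating pair satisfies it. Its \emph{depth} is the largest depth of its words.
\end{definition}

Products and inverses of words are words. An inequality \(u\le v\) therefore stands for \(v^{-1}u\le\id\), and an equation stands for two inequalities. The criterion \eqref{eq:pl} has depth one, with parameters \(\ln c_1,\ln c_2,\ln c_3\).

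We use Tarski's theorem \cite{tarski} that the first-order theory of the ordered field \(\R\) is decidable. A set of finite objects is \(\Sigma^1_1\) if membership can be written as ``there is \(f:\N\to\N\) with an arithmetical property,'' and \(\Pi^1_1\) if its complement is \(\Sigma^1_1\). Hardness and completeness refer to computable many-one reductions. A \(\Pi^1_1\)-hard set is not arithmetical. In particular, it is neither recursively enumerable nor decidable with an oracle for the halting problem \cite{rogers}.

\section{Criteria of depth one}\label{sec:one}

Fix a criterion of depth one and a value of \(\theta\). Each inequality can be written as
\begin{equation}\label{eq:edge}
\chi_i(s)+c\le\chi_j(s+a),\qquad s\in\R.
\end{equation}
Represent it by an edge \(i\to j\) with label \((a,c)\) in a directed multigraph on \(\{1,2\}\). Add an edge \(1\to2\) with label \((0,0)\) for the standing inequality \(\chi_1\le\chi_2\). The label of a walk is the sum of the labels of its edges; by chaining, \eqref{eq:edge} holds for every walk from \(i\) to \(j\). A \emph{cycle} is a loop or a pair of opposite edges. Define the intervals
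\[
P_i=\{p>0:\ c\le pa\text{ for the label }(a,c)\text{ of every cycle through }i\}.
\]

\begin{condition}[Panteley--Lor\'ia chains]\label{cond:chain}
Some walk from \(2\) to \(1\) has \(c\ge0\), and some walk from \(2\) to \(1\) has \(a<0\).
\end{condition}

\begin{condition}[Pinned power]\label{cond:power}
There is \(p>0\) with \(P_1=P_2=\{p\}\).
\end{condition}

The two walks in Condition~\ref{cond:chain} yield the two inequalities of \eqref{eq:pl}.

\begin{theorem}[Classification at depth one]\label{thm:one}
At a fixed \(\theta\), a criterion of depth one is satisfied by some pair if and only if \(P_1\cap P_2\ne\emptyset\). In that case, every pair satisfying it at \(\theta\) migrates if and only if Condition~\ref{cond:chain} or Condition~\ref{cond:power} holds. Under Condition~\ref{cond:power}, every such pair obeys Hahn's bounds \(\eta_1r^p\le\alpha_1(r)\le\alpha_2(r)\le\eta_2r^p\) for some \(\eta_1,\eta_2>0\). Admissibility of criteria of depth one is decidable.
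\end{theorem}

\begin{proof}
We use the following fact about potentials. If the edges carry weights \(\omega\) and every cycle has nonnegative weight, then there are \(u_1,u_2\) with \(u_i-u_j\le\omega\) on every edge \(i\to j\). Indeed, choose \(u_1-u_2\) at least \(-\omega\) for all edges \(2\to1\) and at most \(\omega\) for all edges \(1\to2\).

\emph{Satisfiability.} If \(p\in P_1\cap P_2\), potentials \(k_1,k_2\) for the weights \(pa-c\) give the solution \(\chi_i(s)=ps+k_i\). Conversely, take a solution and a cycle through \(i\) with label \((a,c)\). If \(a=0\), then \(c\le0\). If \(a>0\), iterating \eqref{eq:edge} gives \(\liminf_{|s|\to\infty}\chi_i(s)/s\ge c/a\). If \(a<0\), then \(c<0\) by strict monotonicity, and iterating gives \(\limsup_{|s|\to\infty}\chi_i(s)/s\le c/a\). Now \(\chi_1(s)/s\le\chi_2(s)/s\) for \(s>0\), and the reverse holds for \(s<0\). Each of these finitely many lower bounds is therefore at most each upper bound, whichever vertices the cycles pass through. The upper bounds are positive, so \(P_1\cap P_2\ne\emptyset\).

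\emph{Sufficiency.} Under Condition~\ref{cond:chain}, the first walk gives the first inequality of \eqref{eq:K}. The second walk gives \(\chi_1(s)+c\le\chi_1(s+a)\) with \(a<0\), and iteration gives the second.

Under Condition~\ref{cond:power}, there are cycles through \(i\) with labels \((a,pa)\) and \((a',pa')\), where \(a'<0<a\). The function \(\phi(s)=\chi_i(s)-ps\) then satisfies \(\phi(s)\le\phi(s+a)\) and \(\phi(s)\le\phi(s+a')\). Every \(s\) can be moved into \([a',a]\) by repeatedly adding one of \(a,a'\), and also by repeatedly subtracting one of them. Hence \(\phi\) is bounded above and below. This gives Hahn's bounds, and they imply \eqref{eq:K}.

\emph{Necessity.} Suppose that both conditions fail, and start from a solution \(\chi_i(s)=ps+k_i\). We construct a solution that does not migrate.

Suppose first that there is no edge \(2\to1\). Some \(q\ne p\) lies in \(P_1\cup P_2\). If \(q\in P_2\), replace \(\chi_2\) by \(\max\{ps,qs\}+k_2\); otherwise replace \(\chi_1\) by \(\min\{ps,qs\}+k_1\). The loops remain satisfied, because the difference quotients of the modified \(\chi_i\) lie in \(P_i\). The edges \(1\to2\) remain satisfied, because \(\chi_2\) was raised or \(\chi_1\) was lowered. The gap \(\chi_2-\chi_1\) is now unbounded.

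Suppose next that there is an edge \(2\to1\), but no walk from \(2\) to \(1\) has \(a<0\). Then no cycle has \(a<0\), since any cycle can be inserted repeatedly into such a walk. Take potentials \(u_i\) for the weights \(a\). The functions \(\chi_i(s)+e^{s+u_i}\) satisfy every edge and violate the second inequality of \eqref{eq:K} for every \(K\).

Finally, suppose that there is an edge \(2\to1\), but no walk from \(2\) to \(1\) has \(c\ge0\). Then no cycle has \(c>0\). Let \(u_2=0\), and let \(u_1>0\) be the minimum of \(-c\) over the edges \(2\to1\). Then \(c+u_j\le u_i\) on every edge \(i\to j\). In terms of inverses, \eqref{eq:edge} reads \(\chi_j^{-1}(v+c)\le\chi_i^{-1}(v)+a\), so it is preserved when \(e^{v+u_i}\) is added to \(\chi_i^{-1}(v)\). This makes \(\chi_1^{-1}-\chi_2^{-1}\) unbounded above, which violates the first inequality of \eqref{eq:K} for every \(K\).

\emph{Decidability.} Decomposing walks into cycles shows that Condition~\ref{cond:chain} is the conjunction of three statements: there is an edge \(2\to1\); some cycle has \(a<0\); and either some edge \(2\to1\) has \(c\ge0\) or some cycle has \(c>0\). The characterization is thus a first-order formula in \(\theta\). Quantify over \(\theta\in\Theta\) and apply Tarski's theorem.
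\end{proof}

\section{The tightness problem}\label{sec:tight}

We describe violations by finite diagrams, following Holland and McCleary \cite{hm}. The additional task here is to defeat all parameter values with one migrating pair.

A \emph{diagram} is a finite subset of \(\{1,2\}\times\R^2\). A pair \emph{interpolates} it if \(\chi_i(s)=v\) for each of its points \((i,s,v)\). A \emph{violating diagram} for the word \eqref{eq:word} at \(\theta\) consists of points
\[
(i_k,s_k,v_k),\qquad (j_k,\ s_{k+1}-a_k,\ v_k+c_k),\qquad k=1,\dots,d,
\]
with \(s_{d+1}>s_1-a_0\). It records the evaluation of \(w\) at \(s_1-a_0\), so a pair violates \(w\le\id\) if and only if it interpolates such a diagram. A violating diagram remains one after translation in \(s\) and in \(v\).

\begin{condition}[\(K\)-regularity]\label{cond:reg}
Any two points \((i,s,v)\) and \((i',s',v')\) of the diagram satisfy:
\begin{enumerate}
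\item[(a)] if \(i\le i'\), then \(s\le s'\) implies \(v\le v'\), and \(s<s'\) implies \(v<v'\);
\item[(b)] \(s'>s+K\) implies \(v'>v\);
\item[(c)] \(|v-v'|\le K(|s-s'|+1)\).
\end{enumerate}
\end{condition}

By Lemma~\ref{lem:K}, all diagrams interpolated by a given migrating pair are \(K\)-regular for one sufficiently large \(K\).

A \emph{piece} consists of two increasing homeomorphisms \(\chi_1\le\chi_2\) from a compact interval of length at least \(1\) onto a common compact interval. It is an \emph{\(L\)-piece} if both intervals have length at most \(L\) (a \emph{box}), or if \(\chi_1=\chi_2\) is affine with slope at most \(L\) (a \emph{ramp}). Pieces are concatenated by translating their graphs until the endpoints meet.

\begin{lemma}[Interpolation]\label{lem:interp}
Given \(K\ge1\) and \(d\), there is \(L\ge1\) such that every \(K\)-regular diagram with at most \(2d\) points is interpolated, at interior points, by a finite concatenation of \(L\)-pieces.
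\end{lemma}

\begin{proof}
Order the points by abscissa, and divide them into clusters by cutting at every gap longer than \(K+3\). Each cluster has width at most \(2d(K+3)\). By (c), its height is also bounded in terms of \(K\) and \(d\). By (b), every ordinate in a cluster exceeds every ordinate in earlier clusters.

Enclose each cluster in a rectangle with horizontal margins \(1\) and positive vertical margins at most \(1\), small enough that the vertical ranges are disjoint. Consecutive rectangles have a horizontal gap \(g>1\), and by (c) their vertical gap is at most \(K(g+3)\le4Kg\). Join their corners by a ramp.

Within a rectangle, complete the data so that both functions are prescribed at each abscissa \(s\) of the cluster. If \(\chi_2(s)\) is missing, choose it slightly above the largest ordinate at abscissae \(\le s\). By (a), that ordinate is smaller than every value prescribed for \(\chi_2\) to the right of \(s\), so (a) is preserved. Dually, choose a missing \(\chi_1(s)\) slightly below the smallest ordinate at abscissae \(\ge s\). Linear interpolation through the completed data and the lower left and upper right corners gives a box.
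\end{proof}

\begin{theorem}[Tightness is decidable]\label{thm:tight}
A criterion fails to be tight if and only if there is \(K\ge1\) such that, at every \(\theta\in\Theta\), some listed word has a \(K\)-regular violating diagram. Consequently, tightness is decidable for criteria of arbitrary depth.
\end{theorem}

\begin{proof}
A migrating pair that does not satisfy the criterion interpolates a violating diagram at every \(\theta\), and these diagrams are \(K\)-regular for a common \(K\).

Conversely, suppose that such a \(K\) exists, and take \(L\) from Lemma~\ref{lem:interp}. For each \(\theta\), let \(F_\theta\) be a finite concatenation of \(L\)-pieces interpolating a violating diagram at interior points. The intermediate values in the evaluation of a word depend continuously on the parameter, and a violation is a strict inequality. Hence \(F_\theta\) interpolates a violating diagram at every parameter in a neighborhood of \(\theta\). Countably many of these neighborhoods cover \(\Theta\).

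Concatenate the corresponding \(F_\theta\), separated by ramps of length and slope \(1\), and fill the rest of the line with such ramps. The result is a pair in \(\mathcal H\). Since translation preserves violating diagrams, this pair satisfies the criterion at no \(\theta\).

It remains to check \eqref{eq:K}. On a ramp, \(\chi_2(s)=\chi_1(s)\). On a box, \(\chi_2(s)\) is at most the common value at the right endpoint, so \(\chi_2(s)\le\chi_1(s+L)\). An interval of length \(1\) is covered by two pieces, so \(\chi_1(s+1)\le\chi_1(s)+2L\). Thus the pair migrates, and the criterion is not tight.

A violating diagram for a word of depth \(d\) is described by \(2d+1\) real variables. The characterization is therefore a first-order sentence over \(\R\), and Tarski's theorem applies.
\end{proof}

\section{The admissibility problem}\label{sec:adm}

We first express a tiling problem by inequalities among many unknown homeomorphisms. We then store all the unknowns in a single comparison pair.

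\subsection{Recurrent tilings as inequalities}

A \emph{tile system} is a finite set \(Q\) with relations \(R_{\rm h},R_{\rm v}\subseteq Q^2\) and a distinguished tile \(\star\). A \emph{tiling} of \(\N^2\) or \(\Z^2\) is a map \(\tau\) into \(Q\) such that, for all \((i,j)\),
\[
(\tau(i,j),\tau(i+1,j))\in R_{\rm h},\qquad(\tau(i,j),\tau(i,j+1))\in R_{\rm v}.
\]
It is \emph{recurrent} if \(\tau(i,0)=\star\) for infinitely many \(i>0\).

\begin{theorem}[Harel \cite{harel}]\label{thm:harel}
The set of tile systems having a recurrent tiling of \(\N^2\) is \(\Sigma^1_1\)-complete.
\end{theorem}

We enlarge each tile system by two tiles. The first is an undistinguished copy of \(\star\) with the same permitted neighbors. The second is a blank. Any tile may lie to the right of or above a blank, but a blank may not lie to the right of or above a nonblank tile.

A recurrent tiling of \(\Z^2\) by the enlarged system contains a recurrent tiling of a quadrant by the original one, with its corner at any \(\star\) in row \(0\). Conversely, a recurrent tiling of \(\N^2\) can be padded with blanks, and by using the copy we may arrange that \(\star\) occurs only at places \((i,0)\) with \(i>0\). From now on, tile systems are enlarged in this way, and we call one \emph{recurrent} if it has a recurrent tiling of \(\Z^2\). This property is \(\Sigma^1_1\)-complete.

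A \emph{bump} of \(u\in\mathcal H\) is a connected component of \(\{s:u(s)\ne s\}\). Bounded intervals \((a,b)\) and \((a',b')\) are \emph{linked} if \(a<a'<b<b'\). We need three elementary facts from the folklore of group actions on the line.

\begin{lemma}[Bumps]\label{lem:bumps}
Consider elements of \(\mathcal H\) that are \(\ge\id\).
\begin{enumerate}
\item[(i)] If a bump of \(u\) is linked with a bump of \(v\), then \(uv\ne vu\).
\item[(ii)] Every bump of a product of finitely many commuting elements is a bump of one of the factors.
\item[(iii)] If \(uv=vu\) and \(u\le v\le T_1\), then every bump of \(u\) of length greater than \(1\) is a bump of \(v\).
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let \((a,b)\) and \((a',b')\) be the linked bumps of \(u\) and \(v\). If the maps commuted, \(v\) would fix \(u(a')\). But \(u(a')\in(a',b)\subset(a',b')\).

(ii) Each factor lies between \(\id\) and the product, so it preserves the bump \(I\). Suppose that every factor has a fixed point in \(I\). Let \(x\in I\) be fixed by the first \(k\) factors, and let \(y\in I\) be fixed by the next factor \(z\). The forward \(z\)-orbit of \(x\) if \(x\le y\), or its backward orbit if \(x>y\), is monotone and stays between \(x\) and \(y\). Its limit is fixed by the first \(k+1\) factors. By induction the product has a fixed point in \(I\), a contradiction.

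(iii) The map \(v\) permutes the bumps of \(u\). If \([s,s+1]\) lies in the bump \(I\), then \(v(s)\in I\), so \(v(I)=I\). Moreover, \(v\ge u>\id\) on \(I\).
\end{proof}

Part (ii) will force the choice of a tile, and part (i) will exclude incompatible neighbors. Fix a tile system and an integer \(M\ge40\), and put \(X=T_M\). The unknowns are elements \(Y,W,B\) and \(z_q,z_q'\) \((q\in Q)\) of \(\mathcal H\). Write \(m=\prod_qz_q\) and \(m'=\prod_qz_q'\).

\begin{condition}[Tiling relations]\label{cond:rel}
The unknowns satisfy the following.
\begin{enumerate}
\item[(R1)] The \(z_q\) are \(\ge\id\) and commute pairwise, and
\[
m\le T_1,\qquad XmX^{-1}=m,\qquad YmY^{-1}\le m^2,\qquad Y^{-1}mY\le m^2.
\]
The same holds with \(z_q',m'\) in place of \(z_q,m\).
\item[(R2)] \(XYX^{-1}=Y\), \(XWX^{-1}=W\), and \(m^2\le WmW^{-1}\).
\item[(R3)] \(z_\star'=T_1z_\star T_{-1}\).
\item[(R4)] The map \(z_p\) commutes with \(z_q'\) if \(p\ne q\), with \(X^{-1}z_q'X\) if \((p,q)\notin R_{\rm h}\), and with \(Y^{-1}z_q'Y\) if \((p,q)\notin R_{\rm v}\).
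\item[(R5)] \(BT_3\le T_1Bz_\star^3\).
\end{enumerate}
\end{condition}

\begin{lemma}[From solutions to tilings]\label{lem:sound}
If Condition~\ref{cond:rel} has a solution with \(B\ge\id\), then the tile system is recurrent.
\end{lemma}

\begin{proof}
Call a bump \emph{long} if its length exceeds \(1\).

\emph{Step 1: the bumps of \(m\) are bounded.} Since \(W\) commutes with \(X\), we have \(T_{-C}\le W\le T_C\) for some multiple \(C\) of \(M\). By (R1) and (R2),
\[
m^{2k}\le Wm^kW^{-1}\le T_Cm^kT_C=T_{2C}m^k,
\]
so \(m^k\le T_{2C}\) for all \(k\ge1\). The nondecreasing sequence \(m^k(0)\) therefore converges to a fixed point of \(m\). The fixed set is \(X\)-invariant. Hence all bumps of \(m\) have length at most \(M\), and the long ones form finitely many \(X\)-orbits.

\emph{Step 2: recurrence.} There are arbitrarily large \(s\) with \(z_\star^3(s)>s+1\). Otherwise (R5) gives \(B(s+3)\le B(s+1)+1\) for all large \(s\). Then \(B(s+2k)\le B(s)+k\) for a fixed large \(s\) and all \(k\), which contradicts \(B\ge\id\).

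Each such \(s\) lies in a long bump of \(z_\star\), which is a bump of \(m\) by Lemma~\ref{lem:bumps}(iii). By Step 1 and the pigeonhole principle, there is a long bump \(I\) of \(z_\star\) such that \(X^iI\) is a bump of \(z_\star\) for infinitely many \(i>0\). By (R3), \(I'=I+1\) is a long bump of \(z_\star'\), and hence of \(m'\). The intervals \(I\) and \(I'\) are linked.

\emph{Step 3: the tiling.} By (R1), both \(Y\) and \(Y^{-1}\) map \(\{s:m(s)\ne s\}\) into itself. Thus \(Y\) permutes the bumps of \(m\), and so does \(X\); the same holds for \(m'\). Consequently,
\[
I_{ij}=X^iY^jI,\qquad I_{ij}'=X^iY^jI'
\]
are linked bumps of \(m\) and \(m'\). By Lemma~\ref{lem:bumps}(ii), we can choose tiles \(\tau(i,j)\) and \(\tau'(i,j)\) such that \(I_{ij}\) is a bump of \(z_{\tau(i,j)}\) and \(I_{ij}'\) is a bump of \(z'_{\tau'(i,j)}\). Choose \(\tau(i,j)=\star\) whenever possible.

Since \(X\) and \(Y\) commute, \(I_{ij}'\) is a bump of each of
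\[
z'_{\tau'(i,j)},\qquad X^{-1}z'_{\tau'(i+1,j)}X,\qquad Y^{-1}z'_{\tau'(i,j+1)}Y.
\]
By Lemma~\ref{lem:bumps}(i), none of these commutes with \(z_{\tau(i,j)}\). Now (R4) shows first that \(\tau'=\tau\), and then that \(\tau\) is a tiling. It is recurrent by Step 2.
\end{proof}

\begin{lemma}[From tilings to smooth solutions]\label{lem:complete}
If the tile system is recurrent, then Condition~\ref{cond:rel} has a solution in \(C^\infty\) diffeomorphisms with the following properties. Every unknown other than \(B\) is the identity outside \([-15,15]+M\Z\). Moreover, \(B>\id\), and for every \(k\ge1\) there is \(s_k\) with \(B^k(s_k)=s_k+1\).
\end{lemma}

\begin{proof}
Let \(\tau\) be a tiling of \(\Z^2\) in which \(\star\) occurs exactly at the places \((i_k,0)\), where \(0<i_1<i_2<\cdots\). Put \(s_k=i_kM\).

\emph{The cells.} Choose an increasing \(C^\infty\) diffeomorphism \(\psi:(-11,12)\to\R\) with \(\psi([-10,11])\subset(0,1)\), such that \(|\psi|=e^{1/\delta}\) near each endpoint, where \(\delta\) is the distance to that endpoint. The vector field \(1/\psi'\) extends smoothly by zero. Repeat it with period \(M\), and let \(Y\) be its time-one map, so that \(Y=\psi^{-1}T_1\psi\) on \((-11,12)\). The \emph{cells}
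\[
C_{ij}=X^iY^j\bigl((-10,11)\bigr),\qquad(i,j)\in\Z^2,
\]
are pairwise disjoint, and those with \(j\ne0\) have length less than \(1\).

\emph{The tiles.} Choose a smooth vector field \(\xi\) on \(\R\) with \(0\le\xi\le1\), equal to \(1\) on \([-9,9]\) and to \(0\) outside \((-10,10)\). Let \(z_q\) be the time-one map of
\begin{equation}\label{eq:field}
\sum_{\tau(i,j)=q}2^{-|j|}\,(X^iY^j)_*\xi.
\end{equation}
Define \(z_q'\) in the same way from \(\xi(\cdot-1)\). The term with index \((i,j)\) vanishes outside \(C_{ij}\) in both sums.

Smoothness is in question only where cells accumulate, that is, at the endpoints of the translates of \((-11,12)\). On such a translate, identified with \((-11,12)\), the field has the form \(\varphi(\psi(s))/\psi'(s)\), where every derivative of \(\varphi(u)\) is \(O(2^{-|u|})\). Near the endpoints, every derivative of \(\psi\) is \(O(\psi^2)\), and every derivative of \(1/\psi'\) is bounded. All derivatives of \eqref{eq:field} therefore tend to zero there, and the field is smooth.

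\emph{Relations (R1)--(R4).} The \(z_q\) are \(\ge\id\), and they commute because they move disjoint sets. Their product \(m\) is the time-one map of the sum over all \((i,j)\), so it commutes with \(X\). We have \(m\le T_1\) in row \(0\) because \(\xi\le1\), and in the other rows because the cells are short. Conjugation by \(Y^{\pm1}\) changes the coefficient on \(C_{ij}\) to \(2^{-|j\mp1|}\le2\cdot2^{-|j|}\). This proves (R1), and the primed case is identical.

Relation (R3) holds because \(\star\) occurs only in row \(0\). In each case of (R4), the two maps move points in disjoint families of cells, because \(\tau\) is a tiling.

For (R2), choose a smooth \(W\) commuting with \(X\), equal to the identity outside \([-15,15]+M\Z\), with \(W(0)=-11\) and \(W(1)=12\). Since \(m(0)=1\), we have \(WmW^{-1}(s)\ge12\ge m^2(s)\) on \([-11,12]\). Outside the translates of this interval, \(m^2=\id\le WmW^{-1}\).

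\emph{Relation (R5).} Choose a smooth increasing diffeomorphism \(B>\id\) of \(\R\) that has slope \(1/3\) on \((-\infty,s_1-1]\) and satisfies
\[
B(s)=s+\frac1k\quad\text{on }[s_k,s_k+1],\qquad B(s_k+2)=s_{k+1},\qquad k\ge1.
\]
This is possible because the prescribed values increase strictly and lie above the diagonal. Clearly \(B^k(s_k)=s_k+1\).

If \(|s-s_k|\le4\) for some \(k\), then \(z_\star^3(s)=s+3\), and (R5) holds at \(s\). Otherwise \([s,s+3]\) lies in \((-\infty,s_1-1]\) or in an interval \([s_k+2,s_{k+1}]\), over which \(B\) rises by only \(1/(k+1)\). In both cases,
\[
B(s+3)\le B(s)+1\le B(z_\star^3(s))+1.\qedhere
\]
\end{proof}

\subsection{Reduction to a single comparison pair}

We recover all unknowns other than \(B\) as products of commutators of translates of one function. This device is due to B.~H. and H.~Neumann \cite{neumann}; see \cite{hjmp} for related constructions with order automorphisms. To keep the pair smooth, we use the following result.

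\begin{theorem}[Burago--Ivanov--Polterovich \cite{bip}, Tsuboi \cite{tsuboi}]\label{thm:comm}
Every compactly supported \(C^\infty\) diffeomorphism of an open interval is a product of two commutators of compactly supported \(C^\infty\) diffeomorphisms of that interval.
\end{theorem}

\begin{theorem}[Complexity of admissibility]\label{thm:main}
The set of admissible criteria is \(\Pi^1_1\)-complete. So is the set of criteria that are both admissible and tight. Hardness holds already for tight criteria with two parameters and depth at most \(24\).
\end{theorem}

\begin{proof}
\emph{Upper bound.} A criterion is inadmissible if and only if there are a pair and a parameter at which all its inequalities hold, while \eqref{eq:K} fails for every integer \(K\). Encode \(\theta\) and the values of \(\chi_1,\chi_2\) on the rationals by one function \(\N\to\N\). That the code describes a pair is an arithmetical property. By continuity, all inequalities can be tested at rational points, so the remaining requirements are arithmetical as well. Hence admissibility is \(\Pi^1_1\). By Theorem~\ref{thm:tight}, so is its conjunction with tightness.

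\emph{Short relations.} Fix a tile system. A \emph{letter} is an expression \(T_ag^{\pm1}T_{-a}\), where \(g\) is an unknown other than \(B\). Apart from \(m\le T_1\), \(m'\le T_1\), and (R5), every relation in Condition~\ref{cond:rel} compares two products of letters. A product of two letters can be named by a new unknown, at the cost of an equation with three letters. Repeating this, we give names to all these products and to \(m,m',z_\star^3\). Each relation then contains at most three letters, and (R5) contains one.

Let \(g_1,\dots,g_n\) be all the unknowns other than \(B\). The number \(n\) does not depend on \(M\). In the solution of Lemma~\ref{lem:complete}, every \(g_l\) is smooth and is the identity outside \([-16,16]+M\Z\). Set
\[
N=4n,\qquad M=40\cdot2^{N+2}.
\]

\emph{The criterion.} The parameters are \(\lambda\in[0,1]\) and \(K\ge1\). Define words of depth one by
\[
E_k=T_{-40\lambda(2^k+1)}\,\chi_1^{-1}\chi_2\,T_{40\lambda2^k},\qquad k=1,\dots,N.
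\]
The criterion consists of the inequalities
\begin{equation}\label{eq:gate}
\chi_1^{-1}\chi_2\le T_K,\qquad T_{1-\lambda}\le\chi_1^{-1}T_K\chi_1,
\end{equation}
together with the shortened tiling relations, transformed in two steps. First, replace every translation \(T_a\) in them, including \(X\), by \(T_{\lambda a}\). Then substitute
\begin{equation}\label{eq:subst}
g_l=[E_{4l-3},E_{4l-2}]\,[E_{4l-1},E_{4l}],\qquad B=\chi_1^{-1}T_1\chi_1.
\end{equation}
Each \(g_l\) has depth \(8\), so the criterion has depth at most \(24\). It is computable from the tile system.

\emph{The criterion is tight.} At \(\lambda=0\) all \(E_k\) coincide, so every \(g_l\) is the identity. The transformed relations become \(\id\le\id\) and \(B\le B\), and \eqref{eq:gate} becomes \eqref{eq:K}. By Lemma~\ref{lem:K}, every migrating pair satisfies the criterion.

\emph{If the tile system is not recurrent, the criterion is admissible.} Suppose that a pair satisfies it with \(\lambda>0\). Replace each map \(u\) in \eqref{eq:subst} by \(s\mapsto u(\lambda s)/\lambda\). This gives a solution of Condition~\ref{cond:rel} with \(B>\id\), contrary to Lemma~\ref{lem:sound}. Hence \(\lambda=0\), and the pair satisfies \eqref{eq:K}.

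\emph{If the tile system is recurrent, the criterion is inadmissible.} Take the solution \(g_1,\dots,g_n,B\) of Lemma~\ref{lem:complete}. Since \(B>\id\), the quotient \(\R/\langle B\rangle\) is a smooth circle. Lifting an orientation-preserving diffeomorphism of this circle onto \(\R/\Z\) gives a smooth diffeomorphism \(\chi_1\in\mathcal H\) with \(B=\chi_1^{-1}T_1\chi_1\). Then
\begin{equation}\label{eq:fail}
\chi_1(s_k+1)-\chi_1(s_k)=k,\qquad k\ge1,
\end{equation}
so no pair with this lower function migrates.

To construct \(\chi_2\), consider the disjoint sets
\[
J_\nu=(-20,20)+40\nu+M\Z,\qquad\nu\in\Z/2^{N+2}\Z.
\]
Apply Theorem~\ref{thm:comm} on each component of \(J_0\). We obtain smooth diffeomorphisms \(e_1,\dots,e_N\), equal to the identity outside \(J_0\), such that
\[
g_l=[e_{4l-3},e_{4l-2}]\,[e_{4l-1},e_{4l}].
\]
Define
\[
E=\prod_{j=1}^NT_{40\cdot2^j}\,e_j\,T_{-40\cdot2^j},\qquad\chi_2=\chi_1T_{40}E.
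\]
The map \(E\) preserves every component of every \(J_\nu\), so \(\id\le T_{40}E\le T_{80}\). Thus \(\chi_1\le\chi_2\), and \eqref{eq:gate} holds at \((\lambda,K)=(1,80)\).

At \(\lambda=1\) we have \(E_k=T_{-40\cdot2^k}ET_{40\cdot2^k}\). This map preserves each \(J_\nu\), equals \(e_k\) on \(J_0\), and moves points only in the sets \(J_\nu\) with \(\nu=2^j-2^k\) for some \(j\in\{1,\dots,N\}\). Let \(k\ne k'\), and suppose that
\[
2^j-2^k\equiv2^{j'}-2^{k'}\pmod{2^{N+2}}.
\]
Both \(2^j+2^{k'}\) and \(2^{j'}+2^k\) are positive and less than the modulus, so they are equal. A sum of two powers of \(2\) determines its summands, which forces \(j=k\) and \(j'=k'\). Hence \(J_0\) is the only set \(J_\nu\) on which both \(E_k\) and \(E_{k'}\) can move points, and
\[
[E_k,E_{k'}]=[e_k,e_{k'}].
\]
The substitution \eqref{eq:subst} therefore returns the given solution. The pair satisfies the criterion and does not migrate.

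We have computed a tight criterion that is admissible exactly when the tile system is not recurrent. Theorem~\ref{thm:harel} completes the proof.
\end{proof}

\begin{corollary}[Variants]\label{cor:variants}
Admissibility of criteria of depth at most \(24\) remains \(\Pi^1_1\)-hard under any combination of the following changes:
\begin{enumerate}
\item[(i)] only pairs that are \(C^\infty\) with positive derivatives on \((0,\infty)\) are considered;
\item[(ii)] migration is required only in discrete time;
\item[(iii)] the constants \(C,\rho\) must depend only on \(\beta\) and on the parameter at which the criterion holds.
\end{enumerate}
Moreover, it is \(\Sigma^1_1\)-complete to decide whether a criterion without parameters is satisfied by any pair.
\end{corollary}

\begin{proof}
For a nonrecurrent tile system, the criterion above can hold only at \(\lambda=0\), and Lemma~\ref{lem:K} gives \(C=e^{K+1}\) and \(\rho=e^{-\beta/K}\). For a recurrent one, the pair constructed is as in (i), and by \eqref{eq:fail} it fails to migrate in discrete time too. For the last statement, fix \((\lambda,K)=(1,80)\). The resulting criterion is satisfiable exactly when the tile system is recurrent, and the upper bound is obtained as before.
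\end{proof}

\begin{corollary}[No complete calculus]\label{cor:calculus}
Every recursively enumerable set of admissible criteria omits a criterion of depth at most \(24\) that is both admissible and tight. This applies in particular to the criteria proved admissible in any sound, effectively axiomatized proof system.
\end{corollary}

\begin{proof}
Otherwise the reduction above would enumerate the nonrecurrent tile systems, which form a \(\Pi^1_1\)-complete set.
\end{proof}

\begin{remark}[The failure occurs along a flow]
The trajectory families of \cite{gtq} allow jumps, but the counterexample above does not need them. The function \(V(r)=\alpha_1(r)\) decays exactly as \(e^{-t}\) along the smooth flow \(r\mapsto\alpha_1^{-1}(e^{-t}\alpha_1(r))\) on \((0,\infty)\). By \eqref{eq:fail}, this flow takes time \(k\) to pass from \(e^{s_k+1}\) to \(e^{s_k}\), so it obeys no global exponential bound.
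\end{remark}

\section{Conclusions}\label{sec:concl}

For criteria of Panteley--Lor\'ia type on \(\mathcal K_\infty\) pairs in continuous time, necessity and sufficiency have very different complexity. Tightness reduces to a sentence about finitely many real numbers. Admissibility does so at depth one, where the two classical mechanisms account for it completely, but it is \(\Pi^1_1\)-complete at depth 24. Thus, although \eqref{eq:pl} characterizes migration, no algorithm recognizes or even lists the criteria equivalent to it. We have not determined the least depth at which admissibility becomes undecidable; it lies between 2 and 24. The complexity for real analytic comparison functions also remains open, since our construction uses diffeomorphisms with compact support.

\begin{thebibliography}{99}

\bibitem{ajpr} A.~A. Ahmadi, R.~M. Jungers, P.~A. Parrilo, and M.~Roozbehani, \emph{When is a set of LMIs a sufficient condition for stability?}, arXiv:1201.3227, 2012.

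\bibitem{bip} D.~Burago, S.~Ivanov, and L.~Polterovich, \emph{Conjugation-invariant norms on groups of geometric origin}, Adv. Stud. Pure Math., 52 (2008), pp.~221--250.

\bibitem{gao} S.~Gao, S.~Kong, and E.~Clarke, \emph{Revisiting the complexity of stability of continuous and hybrid systems}, arXiv:1404.7169, 2014.

\bibitem{gg} A.~M.~W. Glass and Y.~Gurevich, \emph{The word problem for lattice-ordered groups}, Trans. Amer. Math. Soc., 280 (1983), pp.~127--138.

\bibitem{gghj} A.~M.~W. Glass, Y.~Gurevich, W.~C. Holland, and M.~Jambu-Giraudet, \emph{Elementary theory of automorphism groups of doubly homogeneous chains}, in Logic Year 1979--80, Lecture Notes in Math. 859, Springer, 1981, pp.~67--82.

\bibitem{gtq} Y.~Guo, L.~Tie, and Q.~Quan, \emph{Necessary and sufficient structural conditions for the validity of Lyapunov-type exponential stability criteria}, arXiv:2610.38246, 2026.

\bibitem{hahn} W.~Hahn, \emph{Stability of Motion}, Springer, 1967.

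\bibitem{harel} D.~Harel, \emph{Recurring dominoes: Making the highly undecidable highly understandable}, Ann. Discrete Math., 24 (1985), pp.~51--72.

\bibitem{holland} W.~C. Holland, \emph{The lattice-ordered group of automorphisms of an ordered set}, Michigan Math. J., 10 (1963), pp.~399--408.

\bibitem{hm} W.~C. Holland and S.~H. McCleary, \emph{Solvability of the word problem in free lattice-ordered groups}, Houston J. Math., 5 (1979), pp.~99--105.

\bibitem{hjmp} J.~Hyde, J.~Jonu\v{s}as, J.~D. Mitchell, and Y.~P\'eresse, \emph{Universal sequences for the order-automorphisms of the rationals}, J. London Math. Soc. (2), 94 (2016), pp.~21--37.

\bibitem{japr} R.~M. Jungers, A.~A. Ahmadi, P.~A. Parrilo, and M.~Roozbehani, \emph{A characterization of Lyapunov inequalities for stability of switched systems}, IEEE Trans. Automat. Control, 62 (2017), pp.~3062--3067.

\bibitem{neumann} B.~H. Neumann and H.~Neumann, \emph{Embedding theorems for groups}, J. London Math. Soc., 34 (1959), pp.~465--479.

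\bibitem{pl} E.~Panteley and A.~Lor\'ia, \emph{A new characterisation of exponential stability}, 2010. The criterion is quoted here from \cite[Section~4.1]{gtq}.

\bibitem{rogers} H.~Rogers, Jr., \emph{Theory of Recursive Functions and Effective Computability}, McGraw-Hill, 1967.

\bibitem{sll} I.~O. Shevchenko, J.~Liu, and X.~Liu, \emph{Global asymptotic stability of homogeneous polynomial vector fields is undecidable}, arXiv:2610.12434, 2026.

\bibitem{tarski} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd ed., University of California Press, 1951.

\bibitem{tsuboi} T.~Tsuboi, \emph{On the uniform perfectness of diffeomorphism groups}, Adv. Stud. Pure Math., 52 (2008), pp.~505--524.

\end{thebibliography}

\end{document}
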